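# A Short Proof of the Regret Bound for Posterior Sampling with Causal Graph Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling can learn a factored Markov decision process whose causal graph is only partly known. Mutti et al. (2024) bound the Bayesian regret of this method, called C-PSRL, by $\tilde O\big((H^{5/2}N^{1+Z/2}d_Y+\sqrt{H2^{d_X-\eta}})\sqrt K\big)$. We prove this rate in three short steps, using only the Azuma–Hoeffding inequality and the fact that a posterior sample has the law of the true model. The proof covers every prior and every $K$, and the constant in the second term depends only on the sparseness $Z$. For the default prior of C-PSRL, we also obtain absolute constants, up to an additive term independent of $K$. The original derivation discards terms of this kind too, although ours is larger. Finally, we show that for general Dirichlet priors no algorithm attains the rate with constants independent of $Z$.

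## 1 Introduction

Posterior sampling (Thompson, 1933; Strens, 2000) explores an unknown environment by drawing a model from the posterior and acting optimally for that model. When the state is a vector of variables, a designer may know some of the causal parents of each variable without knowing all of them. The C-PSRL algorithm of Mutti et al. (2024) handles this situation by sampling the missing parents together with the model parameters.

Their main theorem states that the Bayesian regret over $K$ episodes of length $H$ satisfies

$$
\mathcal{BR}(K)=\tilde O(\mathcal U(K)),\qquad
\mathcal U(K):=\Big(H^{5/2}N^{1+Z/2}d_Y+\sqrt{H2^{d_X-\eta}}\Big)\sqrt K. \tag{1}
$$

Here there are $d_Y$ state variables and $d_X$ state-action variables, each taking $N$ values. Every state variable has at most $Z$ parents, of which at least $\eta$ are known.

The original proof follows the two levels of the prior. It controls the parameters through concentration of Dirichlet and Beta posteriors, and the graph through confidence sets over factorizations. It then repeats the second argument factor by factor.

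Our proof treats both levels at once. We write the regret as a sum of observable prediction errors and file each error under the table row that made the prediction. We then compare all the predictions of a row with *the last one*. The last prediction comes from a posterior sample, so it fits the earlier data as the true model would. It can therefore stand in for the true parameter, even when the row has the wrong parents.

The paper contains the following results:

- A proof of (1) for every prior, with no discarded terms and a constant depending only on $Z$ (Section 4);
- A proof of (1) with absolute constants for the default prior, under the original convention of discarding terms independent of $K$ (Section 5);
- An example showing that the dependence on $Z$ is unavoidable for general Dirichlet priors (Section 5).

## 2 Problem formulation

We recall the model (Section 2.1) and the learning problem (Section 2.2) of Mutti et al. (2024).

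**Notation.** We write $[N]=\{1,\dots,N\}$ and $a\vee b=\max\{a,b\}$. The restriction of a vector $x$ to the coordinates in $z$ is $x[z]$, and $e_n$ is the $n$-th unit vector. On the simplex $\Delta([N])$ we use the total variation distance

$$
\|\theta-\theta'\|=\max_{v\in[0,1]^N}\langle\theta-\theta',v\rangle=\max_{v\in\{0,1\}^N}\langle\theta-\theta',v\rangle .
$$

### 2.1 Factored Markov decision processes

States lie in $[N]^{d_Y}$ and state-action pairs in $[N]^{d_X}$, where $N\ge2$ and $d_Y\le d_X$. A factored Markov decision process (FMDP) $\mathcal F$ specifies, for each $j\in[d_Y]$:

- a parent set $z_j\subseteq[d_X]$;
- a transition factor $p_j(\cdot\mid x[z_j])\in\Delta([N])$;
- a nonnegative random reward $r_j$ with mean $R_j(x[z_j])$.

The total reward $\sum_jr_j$ is at most $1$. Given the pair $x$, the coordinates of the next state are drawn from the $p_j$, independently of one another and of the rewards.

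An episode visits states $s_1,\dots,s_H$, with $s_1$ drawn from a known distribution. As in the original analysis, the agent observes each reward factor. We write $V_{\mathcal F}(\pi)$ for the expected return of a policy $\pi$ in $\mathcal F$.

### 2.2 Learning with a partial causal graph

A causal graph prior $\mathcal G_0$ reveals a set $z_{0,j}$ of at least $\eta$ parents for each variable $j$. The candidate parent sets are

$$
\mathcal Z_j=\{z:\ z_{0,j}\subseteq z\subseteq[d_X],\ |z|\le Z\}.
$$

With $m:=d_X-\eta$, their number satisfies

$$
M:=\max_j|\mathcal Z_j|\le\sum_{i=0}^{Z-\eta}\binom mi\le\min\{2^m,(m+1)^Z\}. \tag{2}
$$

A prior over FMDPs is *consistent* with $\mathcal G_0$ if $z_j\in\mathcal Z_j$ almost surely for all $j$.

**Definition 1 (Bayesian regret).** Let the true model $\mathcal F_*$ be drawn from the prior, and let $\pi_k$ be the policy played in episode $k$. Then

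$$
\mathcal{BR}(K)=\mathbb E\sum_{k=1}^K\Big(\max_\pi V_{\mathcal F_*}(\pi)-V_{\mathcal F_*}(\pi_k)\Big).
$$

## 3 Causal PSRL

In episode $k$, C-PSRL draws parent sets from their posterior, and then parameters from their posterior given those sets. It plays an optimal policy $\pi_k$ of the resulting model $\mathcal F_k$, with any rule for breaking ties.

**Posterior identity.** Let $\mathcal H_k$ contain the observations, sampled models and policies of the episodes before $k$. The models and policies are computed from observations and independent randomness, so including them does not change the posterior. Hence

$$
(\mathcal H_k,\mathcal F_k)\ \text{ and }\ (\mathcal H_k,\mathcal F_*)\ \text{ have the same law.} \tag{3}
$$

**Default prior.** In the implementation of Mutti et al. (2024, Algorithm 1 and Appendix B), each $z_j$ is uniform on $\mathcal Z_j$, the transition rows are independent $\mathrm{Dirichlet}(1,\dots,1)$ vectors, and the rewards are not sampled. We call this prior, with known rewards, the *default prior*.

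## 4 Regret analysis of C-PSRL

Throughout the paper, $W:=4d_YMN^{2Z}HK$ and $L:=\log W$.

**Theorem 4.1.** *For every prior consistent with $\mathcal G_0$ and every $K\ge1$, C-PSRL satisfies*

$$
\mathcal{BR}(K)\ \le\ 17\,d_YH^2\sqrt{MN^{Z+1}KL}\ \le\ 17\Big(H^{5/2}N^{1+Z/2}d_Y+c_Z\sqrt{2^{d_X-\eta}}\Big)\sqrt{KL},
$$

*where $c_Z$ depends only on $Z$.*

The three steps below are the complete proof. They use one external result, the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967): a sum of $n$ martingale differences, each lying conditionally in an interval of length one, exceeds $\lambda>0$ with probability at most $e^{-2\lambda^2/n}$.

**Step 1: The regret is a sum of prediction errors.** Give each factor $j$ two *channels*, both with parent set $z_j$ and with observations in $\Delta([N])$. The reward channel reports $(r_j,1-r_j,0,\dots,0)$ at every step. The transition channel reports $e_{s_{h+1}[j]}$ at every step $h<H$.

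Fix an episode $k$, with state-action pairs $x_h$ and rewards $r_{h,j}$. Let $V_h$ and $Q_h$ be the value and action-value functions of $\pi_k$ in $\mathcal F_k$, with $V_{H+1}=0$. By (3), the optimal values of $\mathcal F_*$ and $\mathcal F_k$ have the same mean. Since $\mathbb EQ_h(x_h)=\mathbb EV_h(s_h)$, the expected regret of the episode is

$$
\mathbb E\Big[V_1(s_1)-\sum_{h,j}r_{h,j}\Big]
=\mathbb E\sum_{h=1}^H\Big(Q_h(x_h)-\sum_jr_{h,j}-V_{h+1}(s_{h+1})\Big).
$$

Let $R_j$ and $p_j$ be the factors of $\mathcal F_k$ at $x_h$. Put $y=s_{h+1}$, and let $\mathbb E_Y$ average over $Y\sim\prod_jp_j$. By the Bellman equation, the $h$-th summand equals

$$
\sum_j(R_j-r_{h,j})+\big(\mathbb E_YV_{h+1}(Y)-V_{h+1}(y)\big).
$$

The last bracket vanishes for $h=H$. For $h<H$, replacing $Y$ by $y$ one coordinate at a time writes it as $H\sum_j\langle p_j-e_{y[j]},v_j\rangle$, where

$$
v_j(n)=\tfrac1H\,\mathbb E_YV_{h+1}\big(y[1],\dots,y[j-1],n,Y[j+1],\dots,Y[d_Y]\big)\in[0,1].
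$$

Each reward term has the same form, with the weight vector $e_1/H$. Therefore

$$
\mathcal{BR}(K)=H\,\mathbb E\sum_t\langle\theta_t-o_t,v_t\rangle. \tag{4}
$$

The sum runs over all observations $o_t$, of which there are at most $2d_YHK$. The *prediction* $\theta_t$ is the mean of $o_t$ under the model sampled in its episode, and $v_t\in[0,1]^N$. The weight $v_t$ is known before $o_t$ if the next state is revealed coordinate by coordinate.

**Step 2: Every sample fits the past.** A *row* is a triple $g=(c,z,u)$ consisting of a channel $c$, a candidate parent set $z$, and an assignment $u\in[N]^z$. It is a row of $\mathcal F$ if $\mathcal F$ gives $c$ the parent set $z$. In that case, $\theta_{\mathcal F}(g)$ denotes the mean of channel $c$ under $\mathcal F$ when $x[z]=u$.

File each observation under the row of the *sampled* model that predicted it. Every row then has a chronological list of entries $(\theta_i,o_i,v_i)$. We say that $\mathcal F$ *fits* $\mathcal H_k$ if

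$$
\Big\|\theta_{\mathcal F}(g)-\frac1n\sum_{i\le n}o_i\Big\|\le\sqrt{\frac{NL}n}
\qquad\text{and}\qquad
\sum_{i\le n}\langle\theta_{\mathcal F}(g)-o_i,v_i\rangle\le\sqrt{NLn} \tag{5}
$$

for every row $g$ of $\mathcal F$ and every $n\ge1$ such that $g$ has at least $n$ entries before episode $k$. This property depends only on $(\mathcal H_k,\mathcal F)$.

The first inequality in (5) amounts to the second with $v_i$ replaced by each of the $2^N-1$ fixed nonzero vectors in $\{0,1\}^N$. Thus (5) bounds $2^N$ sums.

Condition on $\mathcal F_*$ and take $\mathcal F=\mathcal F_*$. The row and weight of an observation are determined before it is revealed, so each sum is a martingale, which we pad with zeros if the list ends. By Azuma–Hoeffding, it exceeds $\sqrt{NLn}$ with probability at most $W^{-2N}$. A union bound over rows, lengths and sums gives

$$
\mathbb P(\mathcal F_*\text{ does not fit }\mathcal H_k)\le 2d_YN^Z\cdot HK\cdot2^NW^{-2N}\le W(2/W^2)^2\le W^{-2}.
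$$

By (3), the same bound holds for $\mathcal F_k$. The event that some $\mathcal F_k$ does not fit $\mathcal H_k$ therefore contributes at most $H\cdot2d_YHK\cdot KW^{-2}\le1$ to (4).

**Step 3: Compare with the last prediction.** Suppose that $\mathcal F_k$ fits $\mathcal H_k$ for all $k\le K$. Fix a row with $n\ge1$ entries in total. Let $b_i$ count its entries from episodes strictly before that of entry $i$. A row gains at most $H$ entries per episode, so $i\le b_i+H\le2H(b_i\vee1)$, and

$$
\sum_{i\le n}(b_i\vee1)^{-1/2}\le\sum_{i\le n}\sqrt{2H/i}\le3\sqrt{Hn}. \tag{6}
$$

If $b_i\ge1$, the first inequality in (5) puts both $\theta_i$ and the last prediction $\theta_n$ within $\sqrt{NL/b_i}$ of the average of the first $b_i$ observations. Hence, in all cases,

$$
\|\theta_i-\theta_n\|\le2\sqrt{NL/(b_i\vee1)}.
$$

The second inequality in (5), applied to the model that produced $\theta_n$, covers the first $b_n$ entries. At most $\min\{H,n\}\le\sqrt{Hn}$ entries remain. Consequently,

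$$
\begin{aligned}
\sum_{i\le n}\langle\theta_i-o_i,v_i\rangle
&=\sum_{i\le n}\langle\theta_i-\theta_n,v_i\rangle+\sum_{i\le n}\langle\theta_n-o_i,v_i\rangle\\
&\le6\sqrt{HNLn}+\sqrt{NLn}+\sqrt{Hn}\ \le\ 8\sqrt{HNLn}.
\end{aligned}
$$

Each of the $2d_Y$ channels has at most $MN^Z$ rows and $HK$ entries. By (4) and Cauchy–Schwarz,

$$
\mathcal{BR}(K)\le1+H\cdot2d_Y\cdot8\sqrt{HNL}\cdot\sqrt{MN^Z\cdot HK}\le17\,d_YH^2\sqrt{MN^{Z+1}KL}.
$$

The second inequality of the theorem is immediate if $M\le HN$. Otherwise, (2) gives $H,N<M\le(m+1)^Z$. Since $d_Y\le m+Z$, we get

$$
d_YH^2\sqrt{MN^{Z+1}}\le(m+Z)(m+1)^{Z(Z+6)/2}\le c_Z2^{m/2},
$$

where $c_Z:=\sup_{a\ge0}(a+Z)(a+1)^{Z(Z+6)/2}2^{-a/2}<\infty$. ∎

### 4.1 Discussion of the Bayesian regret

The proof never asks whether a sampled parent set is correct, and never computes a posterior. It needs no conjugacy, no posterior concentration, and no separate confidence set for the graph. Because (4) already separates the factors, it also needs no second pass to replace the number of graphs by $M$. The prior may correlate parent sets, rewards and transitions arbitrarily.

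Prior knowledge enters the first bound of Theorem 4.1 only through $M$. For fixed $Z$, that bound is polynomial in $d_X$, whereas (1) is exponential.

## 5 Uniformity in the sparseness depends on the prior

The scope size $Z$ is usually regarded as small (Osband & Van Roy, 2014; Rosenberg & Mansour, 2021). We now ask whether (1) holds with constants independent of $Z$.

The last bound derived by Mutti et al. (2024, Appendix E.3) is

$$
\tilde O\Big(\mathcal U(K)+d_YH^2\big(N^Z+2^{d_X-\eta}\big)\Big), \tag{7}
$$

and (1) results from discarding the terms independent of $K$. Under that convention, we obtain absolute constants for any prior whose rows are unlikely to be very close.

**Definition 2 (Diffuse prior).** The *gap* of a channel in $\mathcal F$ is the smallest distance between the means of two of its rows, or $\infty$ if it has a single row. A prior is *$\rho$-diffuse*, with $\rho\ge1$, if each channel either has a known mean function or satisfies $\mathbb P(\text{gap}\le\epsilon)\le\rho\epsilon$ for all $\epsilon>0$.

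The default prior is $N^{2Z+1}$-diffuse. Indeed, the first coordinate of a $\mathrm{Dirichlet}(1,\dots,1)$ vector has density at most $N$. Each of the at most $N^{2Z}/2$ pairs of rows is therefore within $\epsilon$ with probability at most $2N\epsilon$. If the mean rewards are also unknown, independent and uniform on $[0,1/d_Y]$, the same argument gives $\rho=d_YN^{2Z+1}$.

**Theorem 5.1.** *For every $\rho$-diffuse prior consistent with $\mathcal G_0$ and every $K\ge1$, C-PSRL satisfies*

$$
\mathcal{BR}(K)\le35\,d_YH^2\sqrt{N^{Z+1}KL}+3D\log D,\qquad D:=80\rho\,d_YH^2M^2N^{1+7Z/2}.
$$

*In particular, $\mathcal{BR}(K)$ is at most $35\sqrt L\,\mathcal U(K)$ plus a term independent of $K$.*

The proof is in Appendix A. The leading term is smaller than the first term of (1), while the additive term is larger than the one in (7).

For general Dirichlet parameters, even (7) fails to hold uniformly in $Z$.

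**Proposition 5.2.** *For arbitrarily large $Z$, there are an instance and a number of episodes $K$, with $N=3$ and $d_X,H,\log K=O(Z)$, such that every algorithm has*

$$
\mathcal{BR}(K)\ge(5/4)^Z\Big(\mathcal U(K)+d_YH^2\big(N^Z+2^{d_X-\eta}\big)\Big).
$$

*The rewards are known, the parent sets are uniform, and the transition rows are independent Dirichlet vectors whose parameters sum to at least one.*

The proof is in Appendix B. It follows that $c_Z$ in Theorem 4.1 cannot be replaced by an absolute constant or a fixed power of $L$.

The original analysis is written for general Dirichlet parameters, which enter its bound only through their smallest sum. Proposition 5.2 shows that it cannot be valid uniformly in $Z$. One gap is in the use of the last lemma of its Appendix E. That lemma sums confidence widths for a fixed factorization, but it is applied along the sampled factorizations, which change between episodes.

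## 6 Related work

We review the work closest to our arguments and indicate what we take from it.

**Posterior sampling.** The use of (3) to cancel optimal values and to transfer confidence statements to the sample is due to Russo & Van Roy (2014) and Osband et al. (2013). Goo & Hong (2026) obtain minimax leading rates for tabular and linear-mixture MDPs under arbitrary priors. Like (5), their confidence conditions cover every prefix of a row's observations.

**Mixture priors.** The closest argument is that of Hong et al. (2022), on which Mutti et al. (2024) build. Hong et al. test a latent state on the rounds in which it was sampled, and bound its last round separately. We borrow both ideas. We apply them to individual rows, and we let the last sampled parameter replace the posterior means and widths. Sandberg & Haghir Chehreghani (2025) report errors in the linear-bandit analysis of Hong et al. They also prove a bound for mixtures of Gaussian processes that sums widths separately for each component.

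**Factored MDPs.** Osband & Van Roy (2014) analyze posterior sampling with a known graph. Revealing the next state one coordinate at a time, as in Step 1, is the standard Doob construction, and a related decomposition for FMDPs appears in Chen et al. (2021). Appendix A compares two parent sets through their union, an idea of Strehl et al. (2007). Rosenberg & Mansour (2021) use it to obtain a frequentist regret bound whose dependence on $N$ is $N^{Z+1/2}$.

## 7 Conclusion

We derived the regret rate of C-PSRL by comparing the predictions of each row with its last prediction. The rate holds for every prior with a constant depending on $Z$, and some such dependence is necessary in that generality. For the default prior, it holds with absolute constants up to a term independent of $K$.

We have not shown that this additive term can be removed, or reduced to the one in (7), while keeping the constants independent of $Z$. We leave this question open for the default prior.

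## Appendix A: Regret analysis for diffuse priors

We prove Theorem 5.1. The idea is that a sample with well-separated rows cannot divide the data of one true row into two large parts.

**Reduction to counts.** Write $\theta_{\mathcal F}(x)$ for the mean of a given channel at the pair $x$. Taking conditional expectations in (4) gives

$$
\mathcal{BR}(K)\le H\,\mathbb E\sum_t\|\theta_t-\theta_{\mathcal F_*}(x_t)\|, \tag{8}
$$

where $x_t$ is the pair at which $o_t$ is observed. Channels with a known mean function contribute zero.

For $w\subseteq[d_X]$, the *$w$-cell* of $x$ is $\{x':x'[w]=x[w]\}$. Say that $\mathcal F$ *agrees* with $\mathcal H_k$ if the following holds for every channel, every $x$, and every union $w$ of the channel's parent set in $\mathcal F$ with a candidate parent set. Whenever the $w$-cell of $x$ has $n\ge1$ observations before episode $k$, their average is within $\sqrt{NL/n}$ of $\theta_{\mathcal F}(x)$.

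For $\mathcal F=\mathcal F_*$, there are at most $2d_YMN^{2Z}$ such cells, and the mean is constant on each. The union bound of Step 2 shows that $\mathcal F_*$ disagrees with $\mathcal H_k$ with probability at most $W^{-2}$. By (3), so does $\mathcal F_k$. Let $E$ be the event that both agree for all $k\le K$. Its complement contributes at most $4d_YH^2K^2W^{-2}\le1$ to (8).

Fix a channel with unknown mean, true parent set $z_*$ and sampled parent sets $z_k$. Put $w_k=z_*\cup z_k$. On $E$, if the $w_k$-cell of $x$ has $n$ observations before episode $k$, then

$$
\|\theta_{\mathcal F_k}(x)-\theta_{\mathcal F_*}(x)\|\le2\sqrt{NL/(n\vee1)}. \tag{9}
$$

For an observation $t$ of episode $k$, let $a_t$ and $b_t$ count the observations before that episode in the $z_*$-cell and in the $w_k$-cell of $x_t$, respectively. Call $t$ *split* if $b_t<a_t/2$.

**Few observations are split.** Set

$$
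\epsilon=\frac1{\rho MN^Z},\qquad B=\frac{16N^{Z+1}L}{\epsilon^2},\qquad G=MN^{2Z}.
$$

Suppose that $E$ holds, $t$ is split, and the channel has gap greater than $\epsilon$ in $\mathcal F_k$. We claim that $b_t\le B$, and may assume $b_t\ge1$.

The $z_*$-cell of $x_t$ consists of at most $N^Z$ cells of $w_k$. Those not containing $x_t$ hold $a_t-b_t>b_t$ observations, so one of them holds more than $b_t/N^Z$. Pick $x'$ in that cell. The pairs $x_t$ and $x'$ use the same row of $\mathcal F_*$ and different rows of $\mathcal F_k$. Applying (9) to both gives

$$
\epsilon<\|\theta_{\mathcal F_k}(x_t)-\theta_{\mathcal F_k}(x')\|\le4\sqrt{N^{Z+1}L/b_t},
$$

which proves the claim.

Sort the split observations into at most $G$ lists according to $(z_k,x_t[w_k])$. The $i$-th entry of a list has $b_t\ge i-H$, so each list has at most $B+H\le2BH$ entries with $b_t\le B$. By (3), $\mathcal F_k$ has the prior law, so its gap is at most $\epsilon$ with probability at most $\rho\epsilon$. The number $S$ of split observations therefore satisfies

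$$
\mathbb E[S\mathbf 1_E]\le\rho\epsilon HK+2GBH.
$$

**Summing the errors.** Apply (6) to each of these lists, followed by Cauchy–Schwarz and Jensen's inequality. Since $G\rho\epsilon=N^Z$,

$$
\mathbb E\Big[\mathbf 1_E\sum_{t\text{ split}}(b_t\vee1)^{-1/2}\Big]\le3\sqrt{HG\,\mathbb E[S\mathbf 1_E]}\le3H\sqrt{N^ZK}+5HG\sqrt B.
$$

The other observations have $b_t\vee1\ge(a_t\vee1)/2$. Sorting them into at most $N^Z$ lists according to $x_t[z_*]$ gives, in the same way,

$$
\sum_{t\text{ not split}}(b_t\vee1)^{-1/2}\le3\sqrt2\sqrt{H\cdot N^Z\cdot HK}\le5H\sqrt{N^ZK}.
$$

Combining these bounds with (8) and (9) over the $2d_Y$ channels yields

$$
\mathcal{BR}(K)\le1+4d_YH\sqrt{NL}\Big(8H\sqrt{N^ZK}+5HG\sqrt B\Big)=1+32\,d_YH^2\sqrt{N^{Z+1}KL}+DL.
$$

Finally, $W\le DK$ and $\log K\le2\sqrt K/D+2\log D$. Hence $DL\le2\sqrt K+3D\log D$, and the theorem follows. ∎

## Appendix B: Lower bound for general Dirichlet priors

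We prove Proposition 5.2.

**The instance.** Let $q$ be large, and put $m=3q$ and $\ell=\lceil\log_3(2m)\rceil$. Variables take the values $0,1,2$. The state consists of $m$ registers and a flag, all initially $0$. The reward is $1$ when the flag is nonzero and $0$ otherwise.

The action has $\ell$ variables. A fixed surjection decodes it into an instruction to write $1$ or $2$ in one register. The *nominal* transition executes the instruction, leaves the other registers unchanged, and sets the flag to $0$. Any other outcome is a *deviation*.

The known parents of each state variable are itself and the action variables. Thus $\eta=\ell+1$ and $d_X-\eta=m$. Take $Z=\eta+q$ and $H=q+2$, and let the parent sets be independent and uniform. Each has

$$
M=\sum_{i\le q}\binom{3q}i\le2\binom{3q}q
$$

candidates, where the inequality holds because successive terms at least double.

A transition row of the flag is *special* if its parent set contains $q$ registers and all of them are nonzero in that row. Put $\delta=2^{-q}/M$. Give each transition row an independent Dirichlet prior, with parameter $1$ on the nominal value and $\alpha/2$ on each other value. Take $\alpha=2^{-q}$ for special rows and $\alpha=\delta$ otherwise. The deviation probability of a row then has distribution function $u^\alpha$ on $[0,1]$ and mean at most $\alpha$.

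**The expected optimal value is at least $1/8$.** With probability at least $1/2$, the flag has $q$ registers among its parents. Condition on such parent sets and fix an action $a$. There are $2^q$ special rows with flag $0$ and action $a$. Their largest deviation probability is uniform on $[0,1]$, so it has mean $1/2$.

Consider the policy that writes the corresponding register pattern in $q$ steps and then plays $a$. Along the nominal path, the first $q$ transitions use no special row. Given the special rows, they are therefore all nominal with probability at least $1-q(m+1)\delta\ge1/2$. A deviation of the flag at step $q+1$ earns a reward at step $H$. The expected optimal value is thus at least $\frac12\cdot\frac12\cdot\frac12$.

**Every algorithm earns little.** Run the algorithm, with the same internal randomness, against the nominal dynamics. This run is independent of $\mathcal F_*$, and it coincides with the real run until the first deviation.

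Each of its transitions starts from a state with at most $q$ nonzero registers. At most one of the $M$ parent sets then makes the flag's row special. Hence the first deviation occurs at any given transition with probability at most

$$
(m+1)\delta+2^{-q}/M=(m+2)\delta.
$$

No reward is earned without a deviation. For $K=\lfloor1/(16H^2(m+2)\delta)\rfloor$, the expected total reward is therefore at most $HK\cdot HK(m+2)\delta\le K/16$. It follows that $\mathcal{BR}(K)\ge K/16$.

**Comparison of the rates.** Stirling's formula gives $\binom{3q}q=(27/4)^{q+o(q)}$, so $K=(27/2)^{q+o(q)}$. Moreover, $Z=q+o(q)$, and

$$
\mathcal U(K)=8^{q/2+o(q)}\sqrt K,\qquad d_YH^2(N^Z+2^m)=8^{q+o(q)}=o(\mathcal U(K)).
$$

The ratio of $K/16$ to the sum of these two quantities is $(27/16)^{q/2+o(q)}$. Since $\sqrt{27/16}>5/4$, this exceeds $(5/4)^Z$ for large $q$. ∎
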